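# How Many Misspecified Goals Can Goal Relabeling Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) proved that goal relabeling can reduce the sample complexity of reinforcement learning exponentially, provided that one hypothesis is correct for every goal. We determine how far this assumption can be weakened. We consider finite hypothesis classes that realize the target goal but are misspecified on an unknown set of $k$ out of $m$ auxiliary goals. A single misspecified goal can remove the exponential gain for every algorithm, even when the other goals have goal-conditioned Bellman-Eluder dimension one.

In general, let $d$ bound a version of this dimension with margin $\Delta$, in which each hypothesis may ignore fewer than $\Delta$ realizable goals. When $k,\Delta,d$ are known and $d,H\ge3$, the minimax number of episodes in deterministic MDPs of horizon $H$ is $\Theta(dHL)$. Here $L$ is the size of the largest binary code of length $m$, weight $k$ and distance $2\Delta$. In stochastic MDPs it is $L/\epsilon^2$, up to logarithms and factors polynomial in $d$ and $H$.

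We also prove a sharp threshold. An $\alpha$ fraction of misspecified goals, possibly a majority, can be tolerated exactly when the margin exceeds an $\alpha$ fraction of the realizable goals. If the misspecified set may change with the policy, then $\Omega(L^{(d-1)/2})$ episodes are necessary.

## 1. Introduction

An agent that misses its target still observes what its actions accomplished. Goal relabeling uses this information by evaluating each transition against other goals (Kaelbling, 1993; Schaul et al., 2015; Andrychowicz et al., 2017). Zheng et al. (2024) explained the benefit through hypothesis elimination. Their algorithm `GOALIVE` discards a hypothesis once its average Bellman error is large for some goal. Its sample complexity is polynomial in the goal-conditioned Bellman-Eluder (GOAL-BE) dimension, which can be exponentially smaller than its single-goal counterpart.

This guarantee requires one hypothesis to be correct for all goals. There may be exponentially many goals, although the learner cares about only one. When the class is imperfect, a large error on an auxiliary goal becomes ambiguous: either the hypothesis is wrong, or the class fails to represent that goal.

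This raises three questions. Does the gain survive a few misspecified goals? What is the price of not knowing which goals they are? When can a constant fraction of them be tolerated? We answer them for finite classes that realize the target goal.

- In §3 we show that **one misspecified goal can raise the sample complexity from polynomial to exponential in the horizon**. The example is deterministic, has two actions and uses states as goals. The lower bound applies to every algorithm.
- In §4 we give an algorithm, `ALIBI`, which lets each hypothesis exempt $k$ goals but limits how often similar exemptions are reused. In §5.2 we prove that **the price of misspecification is the size $L$ of an optimal constant-weight code**. For deterministic MDPs with $d,H\ge3$, the zero-error minimax number of episodes lies between $(d-2)(H-1)L-1$ and $(d+1)HL+1$. Under the original GOAL-BE dimension, $L=\binom mk$.
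- In §5.3 we let an $\alpha$ fraction of the goals be misspecified, and let the margin be a $\tau$ fraction of the rest. **Polynomial sample complexity is possible if and only if $\tau>\alpha$.** In that case polynomially many random goals suffice, and the bound does not depend on the size of the goal space.
- In §5.4 we let the misspecified set depend on the policy. **Polynomial sample complexity is then possible only if $L=1$.** For fixed $L\ge2$ and fixed horizon, deterministic MDPs require between $2^{\Omega(d)}$ and $2^{O(d\log d)}$ episodes.

Our algorithms take the amount of misspecification, the margin and the dimension bound as inputs. The lower bounds of §5 use large action sets, on which neither our upper bounds nor that of `GOALIVE` depend. For stochastic MDPs, the bounds of §5.2 differ by a factor $dH^2$ and a logarithm.

### 1.1. Related Work

The closest work is Zheng et al. (2024), which builds on `OLIVE` (Jiang et al., 2017), the Bellman-Eluder dimension (Jin et al., 2021) and a separation of Sun et al. (2019). We use the same scheme of optimism and elimination. Other theory for goal-conditioned RL concerns offline learning under realizability (Zhu & Zhang, 2023) and the recovery of transitions from value functions (Letcher et al., 2026). We know of no earlier analysis of relabeling with an unknown set of misspecified goals.

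Work on misspecification in RL usually bounds the size of the approximation error (Du et al., 2020) or the total corruption of the data (Lykouris et al., 2021; Wei et al., 2022). Here the data are clean, and the error on a misspecified goal is arbitrary.

Unreliable side information has been studied in several forms. Hanneke & Kpotufe (2022) show that multitask learners cannot always adapt to the unknown quality of their sources. Kang et al. (2016) study estimation with invalid instruments. Huang & He (2023) select among source tasks by trusting one until it fails, which is the closest precedent for our rule on exemptions. The use of list decoding and a little trusted information to withstand a corrupt majority appears in Charikar et al. (2017). The coding bounds we use are classical, and §5.4 adapts Ramsey arguments of Conlon et al. (2010) and Fox & He (2021).

**Notations.** We write $[n]=\{1,\dots,n\}$. A $k$-set is a set of $k$ auxiliary goals.

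## 2. Preliminary

We consider an episodic MDP with finite state and action spaces, horizon $H$, fixed initial state $s_1$ and unknown transitions. The finite goal space is $\mathcal G=\{g^*\}\cup\mathcal G_0$, where $g^*$ is the target and $\mathcal G_0$ consists of the auxiliary goals. The rewards $r_h(s,a,g)\in[0,1]$ are known. Let $Q_h^*(s,a,g)$ be the optimal action-value function for goal $g$, and let $J(\pi)$ be the expected return of $\pi$ for $g^*$.

The learner is given a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions $f_h(s,a,g)$, normalized to lie in $[0,1]$. We set $f_{H+1}=0$. Let $\pi_f$ be the greedy policy of $f$ for $g^*$, with ties broken by a fixed rule, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. The average Bellman error is
$$\mathcal E(f,\pi,h,g)=\mathbb E_\pi\Big[f_h(s_h,a_h,g)-r_h(s_h,a_h,g)-\max_a f_{h+1}(s_{h+1},a,g)\Big].$$
Telescoping gives the identity of Jiang et al. (2017),
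$$\max_a f_1(s_1,a,g^*)-J(\pi_f)=\sum_{h=1}^H\mathcal E(f,\pi_f,h,g^*).\tag{1}$$

**Definition 2.1 (GOAL-BE Dimension; Zheng et al., 2024).** Let $g^*\in\mathcal G'\subseteq\mathcal G$ and $\kappa>0$. Policies $\pi_1,\dots,\pi_\ell\in\Pi$ are *independent* if there are a step $h$, a scale $\kappa'\ge\kappa$ and witnesses $f^1,\dots,f^\ell\in\mathcal F$ such that, for every $t\in[\ell]$,
$$\sum_{i<t}\max_{g\in\mathcal G'}\mathcal E(f^t,\pi_i,h,g)^2\le\kappa'^2\qquad\text{and}\qquad|\mathcal E(f^t,\pi_t,h,g^*)|>\kappa'.\tag{2}$$
The GOAL-BE dimension of $\mathcal G'$ at scale $\kappa$ is the largest length of an independent sequence.

**Assumption 2.2 (Partial Realizability).** There are $f^*\in\mathcal F$ and $B^*\subseteq\mathcal G_0$ such that $f_h^*(\cdot,\cdot,g)=Q_h^*(\cdot,\cdot,g)$ for all $h$ and all $g\notin B^*$.

We call the goals in $B^*$ *misspecified* and the others *realizable*. Zheng et al. (2024) assume $B^*=\emptyset$.

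The learner knows neither $f^*$ nor $B^*$. It observes states in full and may execute any policy. An algorithm is $(\epsilon,\delta)$-*correct* on a family of instances if, on each of them, it returns an $\epsilon$-optimal policy for $g^*$ with probability at least $1-\delta$. We count its worst-case number of episodes.

## 3. Losing the Exponential Gain to One Goal

We describe the example in §3.1 and analyze it in §3.2.

### 3.1. Example

Let $b\ge1$ and $H=b+1$, and let the actions be $0$ and $1$. At step $h\le b$, the state is the string of previous actions. The final states are $g^*$, a sink $\bot$, and one state $g_p$ for each $p\in\{0,1\}^b$. Every final state except $\bot$ is a goal. The only reward is $r_H(s,a,g)=\mathbb 1\{s=g\}$.

Each string $p$ defines two MDPs. In both, the action sequence $p$ leads to $g^*$. Every other sequence leads to $g_p$ in $M_p$, and to $\bot$ in $\widetilde M_p$.

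Let $Q^p$ be the optimal action-value function of $M_p$, and let $\mathcal F_h=\{Q_h^p:p\in\{0,1\}^b\}$. Identify a state-action pair at step $h\le b$ with a string $x\in\{0,1\}^h$. Then $Q_H^p=r_H$ and
$$Q_h^p(x,g^*)=\mathbb 1\{x=p_{1:h}\},\qquad Q_h^p(x,g_q)=\mathbb 1\{q=p,\ x\ne p\}.\tag{3}$$

### 3.2. Sample Complexity with One Misspecified Goal

On the family $\{M_p\}$ every goal is realizable, and one episode identifies $p$. The other family behaves very differently.

**Lemma 3.1 (Exponential Cost of One Goal).** In $\widetilde M_p$, Assumption 2.2 holds with $B^*=\{g_p\}$, and both $\mathcal G$ and $\mathcal G\setminus B^*$ have GOAL-BE dimension at most one at every scale. For $\epsilon<1/2$, every algorithm that is $(\epsilon,\delta)$-correct on $\{\widetilde M_p\}$ needs at least $(1-\delta)2^{H-1}-1$ episodes.

*Proof.* See Appendix A. □

**Interpretation.** After a failed episode, every hypothesis has an error on one auxiliary goal. Each could be correct, provided that this goal is the misspecified one. These explanations are pairwise disjoint, so ruling out one says nothing about the others. The general answer will count how many substantially different explanations can coexist.

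## 4. Algorithm: Average-error Elimination with Bounded Immunity

Let $|\mathcal G_0|=m$ and $|B^*|=k$, with $1\le k<m$. Fix an integer $\Delta\ge1$. Two $k$-sets $B,B'$ are *close* if $|B\setminus B'|<\Delta$, and *far* otherwise. This relation is symmetric.

`ALIBI` selects a hypothesis together with an *exempt set*, which must contain every goal that has refuted it. When the selected hypothesis fails on the target, the algorithm records its exempt set. Later choices must obey one of two rules:

- **Packing rule.** For every $h$, at most $d$ iterations $i<t$ have $h^i=h$ and $B^i$ close to $B$.
- **Counting rule.** $\sum_{i<t}|B^i\setminus B|\ge\Delta(t-1-dH)$.

**Algorithm 1** (`ALIBI`)

*Input:* $\mathcal F,k,\Delta,d,\epsilon$, a batch size $n$, and a rule. Set $\kappa=\epsilon/(2H)$ and $\zeta=\kappa/(2\sqrt d)$.

For $t=1,2,\dots$:

1. For each $f$, let $R^t(f)=\{g\in\mathcal G:|\widehat{\mathcal E}_i(f,h^i,g)|>\zeta\text{ for some }i<t\}$.
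2. Call $(f,B)$ *admissible* if $B$ is a $k$-set, $R^t(f)\subseteq B$, and $B$ obeys the rule. If no pair is admissible, return any policy.
3. Choose an admissible pair $(f^t,B^t)$ that maximizes $\max_a f_1(s_1,a,g^*)$.
4. Execute $\pi^t=\pi_{f^t}$ for $n$ episodes. Let $\widehat{\mathcal E}_t(f,h,g)$ be the empirical estimate of $\mathcal E(f,\pi^t,h,g)$.
5. If $\widehat{\mathcal E}_t(f^t,h,g^*)\le\kappa+\zeta$ for all $h$, return $\pi^t$. Otherwise the iteration *fails*, and we record a violating step $h^t$.

The target goal is never exempt. The counting rule needs no search over subsets. Its left side equals $\sum_{g\notin B}w(g)$, where $w(g)$ counts the earlier exempt sets that contain $g$. For a given $f$, the best $B$ therefore pads $R^t(f)$ with the goals of smallest count. Like `GOALIVE`, the algorithm still enumerates $\mathcal F$.

**Connection with Existing Algorithms.** Without exempt sets, Algorithm 1 is essentially `GOALIVE`. With exempt sets but no rule, it simply forgives the $k$ worst goals of each hypothesis. This natural repair can take arbitrarily many iterations at constant dimension whenever two far $k$-sets exist (Remark C.4).

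## 5. Analysis of ALIBI

We first define the complexity measure. We then treat a fixed number of misspecified goals, a fixed fraction of them, and a set that changes with the policy. Throughout, $\kappa=\epsilon/(2H)$ and $d\ge1$ is an integer.

### 5.1. Complexity Measure: GOAL-BE Dimension with Margin

Let $\rho$ be a measure on $\mathcal G_0$. It is the counting measure except in §5.3.

**Definition 5.1 (Dimension with Margin).** For $\Delta>0$, define $\dim_\Delta(\kappa)$ as in Definition 2.1, except that witness $f^t$ uses $\mathcal G'=\mathcal G\setminus(B^*\cup D_t)$ in (2), for some $D_t\subseteq\mathcal G_0\setminus B^*$ with $\rho(D_t)<\Delta$.

The definition places no condition on the misspecified goals. For the counting measure, $\dim_1$ is the GOAL-BE dimension of the realizable goals. The dimension is nondecreasing in $\Delta$, and for $\Delta>m-k$ it is the Bellman-Eluder dimension of the target goal alone.

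Let $L=L(m,k,\Delta)$ be the largest number of pairwise far $k$-sets. This is the maximum size of a binary code with length $m$, constant weight $k$ and minimum distance at least $2\Delta$. The following facts are classical. Part (c) is the bound of Johnson (1962), and part (d) is a Gilbert–Varshamov bound.

**Lemma 5.2 (Code Sizes).** Let $\alpha=k/m$ and $\tau=\Delta/(m-k)$.

- (a) If $\Delta=1$, then $L=\binom mk$.
- (b) $L=1$ if and only if $\Delta>\min\{k,m-k\}$.
- (c) If $\tau>\alpha$, then $L\le\tau/(\tau-\alpha)$.
- (d) If $\tau<\alpha$, then $L\ge\exp\big(2(\alpha-\tau)^2(m-k)\big)$.

*Proof.* See Appendix B. □

### 5.2. Minimax Sample Complexity

**Theorem 5.3 (Price of Misspecified Goals).** Consider the instances that satisfy Assumption 2.2 with $|\mathcal G_0|=m$, $|B^*|=k$ and $\dim_\Delta(\kappa)\le d$.

(i) Let $T=(d+1)HL+1$. With the packing rule and
$$n=\Big\lceil\frac{72\,dH^2}{\epsilon^2}\log\frac{2TH|\mathcal F|(m+1)}{\delta}\Big\rceil,\tag{4}$$
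`ALIBI` is $(\epsilon,\delta)$-correct and uses at most $Tn$ episodes. On deterministic MDPs it is $(\epsilon,0)$-correct with $n=1$.

(ii) Let $d,H\ge3$, $\epsilon\le1/12$, $\delta\le1/4$ and $N=(d-2)(H-1)L$. Every $(\epsilon,\delta)$-correct algorithm needs at least $(1-\delta)N-1$ episodes on deterministic MDPs, and at least $N/(288\epsilon^2)$ episodes on stochastic MDPs. The hard instances have $\log|\mathcal F|\le H\log N$ and $O(dL)$ actions.

*Proof.* See Appendix C. □

For deterministic MDPs, the zero-error minimax number of episodes is thus $(1+o(1))\,dHL$ as $d,H\to\infty$, uniformly in $m$, $k$ and $\Delta$.

**Comparison with Model Selection.** A learner who is told $B^*$ can run `GOALIVE` on the other goals and stop within $dH+1$ iterations. Trying every candidate for $B^*$ multiplies this by $\binom mk$. Theorem 5.3 shows that this exhaustive search is optimal in deterministic MDPs when only the original GOAL-BE dimension is bounded. With a margin, the factor can fall from exponential in $m$ to a constant.

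### 5.3. A Sharp Threshold

Now let $\rho$ be a known probability distribution on $\mathcal G_0$.

**Theorem 5.4 (Threshold).** Let $\alpha\in(0,1)$ and $\tau\in(0,1]$. Consider the instances that satisfy Assumption 2.2 with $\rho(B^*)\le\alpha$ and $\dim_\Delta(\kappa)\le d$, where $\Delta=\tau(1-\rho(B^*))$.

(i) Suppose $\tau>\alpha$. Run `ALIBI` with the counting rule on $O\big(d(\tau-\alpha)^{-3}\log(3H|\mathcal F|/\delta)\big)$ goals sampled from $\rho$, with the parameters of Appendix D. It is $(\epsilon,\delta)$-correct, and its number of episodes is
$$O\Big(\frac{d^2H^3}{(\tau-\alpha)\,\epsilon^2}\log\frac{2dH|\mathcal F|}{(\tau-\alpha)\delta}\Big).$$

(ii) Suppose $\tau\le\alpha$ and $\epsilon<1/2$. For every $K\ge2$ there is a family of such instances with deterministic transitions, $H=2$, $d=3$, $|\mathcal F|=K$ and $|\mathcal G_0|\le K^2$, on which every $(\epsilon,\delta)$-correct algorithm needs at least $(1-\delta)K-1$ episodes.

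*Proof.* See Appendix D. □

**Comparison with Zheng et al. (2024).** Part (i) retains the rate $d^2H^3/\epsilon^2$ of `GOALIVE`, with the margin dimension in place of the GOAL-BE dimension. It allows most goals to be misspecified, and it needs neither a maximization over the goal space nor its covering number. Part (ii) shows that with any smaller margin, the learner may have to try nearly every hypothesis.

### 5.4. Misspecification That Changes with the Policy

A critic may be accurate for different goals in different parts of the state space. The next assumption allows this.

**Assumption 5.5 (Drifting Misspecification).** Some $f^*\in\mathcal F$ satisfies $f_h^*(\cdot,\cdot,g^*)=Q_h^*(\cdot,\cdot,g^*)$ for all $h$. For each $(\pi,h)\in\Pi\times[H]$ there is a $k$-set $B^*(\pi,h)$ such that $\mathcal E(f^*,\pi,h,g)=0$ for all $g\notin B^*(\pi,h)$.

The *drifting dimension* is defined as in Definition 2.1, except that term $i$ for witness $f^t$ uses $\mathcal G'=\mathcal G\setminus(B^*(\pi_i,h)\cup D_{t,i})$, for some $D_{t,i}\subseteq\mathcal G_0$ with $|D_{t,i}|<\Delta$.

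**Theorem 5.6 (Price of Drift).** Consider the instances that satisfy Assumption 5.5 with $|\mathcal G_0|=m$ and drifting dimension at most $d$ at scale $\kappa$.

(i) Let $T=(d+1)H+1$ if $L=1$, and $T=H(4d+8)^{L(d+2)}$ otherwise. A variant of `ALIBI` is $(\epsilon,\delta)$-correct with at most $Tn$ episodes, where $n$ is given by (4). On deterministic MDPs, $n=1$ suffices.

(ii) Let $L,H\ge2$ and $\epsilon<1/2$. Every $(\epsilon,\delta)$-correct algorithm needs at least $(1-\delta)\lfloor L^{(d-1)/2}\rfloor-1$ episodes, even on deterministic MDPs with $\log|\mathcal F|\le d\log L$.

*Proof.* See Appendix E. □

Table 1 combines Lemma 5.2 with Theorems 5.3 and 5.6.

| Regime | Code size $L$ | Fixed $B^*$ | Drifting $B^*$ |
|---|---|---|---|
| $\tau>\frac{\alpha}{1-\alpha}$ | $1$ | $\Theta(d)$ | $O(d)$ |
| $\alpha<\tau\le\frac{\alpha}{1-\alpha}$ | between $2$ and $\frac{\tau}{\tau-\alpha}$ | $\Theta(d)$ | between $2^{\Omega(d)}$ and $2^{O(d\log d)}$ |
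| $\tau<\alpha$ | $2^{\Theta(m)}$ | $d\,2^{\Theta(m)}$ | $2^{\Omega(dm)}$ |

*Table 1.* Minimax number of episodes in deterministic MDPs for $d\ge3$, with $H\ge3$, $\alpha=k/m$ and $\tau=\Delta/(m-k)\le1$ held fixed.

# Appendix

## A. Proof of Lemma 3.1

All our lower bounds end with a standard bandit argument. Consider MDPs $\{\widetilde M_u\}_{u\in U}$ that share their rewards and their class $\mathcal F$. We call them a $(\theta,\gamma)$-*bandit* if the following hold:

- Each episode follows known deterministic transitions and pulls at most one arm $v\in U$.
- After the pull, the learner observes only a success bit, whose mean in $\widetilde M_u$ is $\theta+\gamma\mathbb 1\{v=u\}$.
- The return for $g^*$ is this bit, and it is zero if no arm is pulled.

**Lemma A.1.** Suppose an algorithm is $(\epsilon,\delta)$-correct on a $(\theta,\gamma)$-bandit with $N$ arms and uses at most $n$ episodes.

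- (a) If $(\theta,\gamma)=(0,1)$ and $\epsilon<1/2$, then $n\ge(1-\delta)N-1$.
- (b) If $(\theta,\gamma)=(1/2,3\epsilon)$, $\epsilon\le1/12$, $\delta\le1/4$ and $N\ge2$, then $n\ge N/(288\epsilon^2)$.

*Proof.* In both cases, an $\epsilon$-optimal policy for $\widetilde M_u$ pulls $u$ with probability greater than $1/2$. Let $\hat u$ be the arm, if any, that the returned policy pulls with probability greater than $1/2$. Let $\mathbb P_u$ be the law of the run in $\widetilde M_u$. Let $\mathbb P_0$ be its law when every arm has mean $\theta$, with the run cut off after $n$ episodes. Let $n_u$ be the number of pulls of $u$.

(a) The two runs agree until $u$ is pulled. Hence $\mathbb P_u(\hat u=u)\le\mathbb P_0(\hat u=u)+\mathbb P_0(n_u\ge1)$. Summing over $u$ gives $(1-\delta)N\le1+n$.

(b) For $\gamma\le1/4$, the KL divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\gamma)$ is $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. The chain rule and Pinsker's inequality give
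$$\mathbb P_u(\hat u=u)\le\mathbb P_0(\hat u=u)+\gamma\sqrt{2\,\mathbb E_0n_u}.$$
Averaging over $u$ gives $3/4\le1/2+\gamma\sqrt{2n/N}$, so $n\ge N/(32\gamma^2)$. □

*Proof of Lemma 3.1.* Let the true MDP be $\widetilde M_{p^*}$. Its optimal values for $g^*$ are those of $M_{p^*}$, and its optimal values for auxiliary goals vanish at steps $h\le b$. By (3), $Q^{p^*}$ is correct for every goal except $g_{p^*}$.

We claim that if $f$ has a nonzero target error at some pair of step $h$, then at *every* pair of step $h$ it has an error of magnitude one on a realizable goal. There are three cases.

- At step $H$, all errors vanish.
- At a step $h<b$, write $f_h=Q_h^p$ and $f_{h+1}=Q_{h+1}^{p'}$. If $p=p'$, all errors vanish. Otherwise the errors on $g_p$ and $g_{p'}$ are $1$ and $-1$ at every $x$, and one of these goals is realizable.
- At step $b$, write $f_b=Q_b^p$. The target error is $\mathbb 1\{x=p\}-\mathbb 1\{x=p^*\}$, so we may assume $p\ne p^*$. Then the error on $g^*$ is one at $x=p$, and the error on $g_p$ is one at every other $x$.

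An independent sequence must have $\kappa'<1$. By the claim, a second witness would violate the first inequality of (2). Thus $\mathcal G\setminus B^*$ has dimension at most one, and adding a goal cannot increase the dimension.

Finally, $\{\widetilde M_p\}$ is a $(0,1)$-bandit with $2^{H-1}$ arms, so Lemma A.1(a) applies. □

## B. Proof of Lemma 5.2

Parts (a) and (b) hold because, for distinct $k$-sets, $|B\setminus B'|$ takes exactly the values $1,\dots,\min\{k,m-k\}$.

For (c), take any $k$-sets $B^1,\dots,B^T$, and let $w(g)$ count those that contain $g$. Since $\sum_gw(g)=Tk$, concavity gives
$$\sum_{i<t\le T}|B^i\setminus B^t|=\frac12\sum_{g\in\mathcal G_0}w(g)\big(T-w(g)\big)\le\frac{T^2k(m-k)}{2m}.\tag{5}$$
For $L$ pairwise far sets, the left side is at least $\Delta L(L-1)/2$. Hence $\tau(L-1)\le\alpha L$.

For (d), fix $B$ and draw a uniform $k$-set $B'$. Then $|B\setminus B'|$ counts the elements of $B$ in a sample of size $m-k$ drawn without replacement, and its mean is $\alpha(m-k)$. By Hoeffding's inequality, $B'$ is close to $B$ with probability at most $\exp(-2(\alpha-\tau)^2(m-k))$. Every $k$-set is close to some member of a maximal pairwise far family, which proves the bound. □

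## C. Proof of Theorem 5.3

### C.1. Upper Bound

We first bound the number of iterations, and then show that the rule never excludes the true pair.

**Lemma C.1.** Under the packing rule, every run has at most $(d+1)HL$ failed iterations.

*Proof.* Fix $h$. Form a graph on the failed iterations with $h^t=h$, joining two iterations when their exempt sets are close. By the rule, each vertex has at most $d$ earlier neighbors. Greedy coloring in chronological order therefore uses at most $d+1$ colors. The exempt sets within a color class are pairwise far, so each class has at most $L$ members. □

The run thus has at most $T$ iterations. Let $\Omega$ be the event that
$$|\widehat{\mathcal E}_t(f,h,g)-\mathcal E(f,\pi^t,h,g)|\le\zeta\quad\text{for all }t,f,h,g.$$
Given the past, each estimate averages $n$ independent variables in $[-2,1]$. We have $\zeta^2=\epsilon^2/(16dH^2)$, so Hoeffding's inequality and (4) give
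$$\mathbb P(\Omega^c)\le2TH|\mathcal F|(m+1)\,e^{-2n\zeta^2/9}\le\delta.$$
In a deterministic MDP, one episode gives the exact errors, and $\Omega$ always holds.

**Lemma C.2.** On $\Omega$, the pair $(f^*,B^*)$ is admissible in every iteration.

*Proof.* The Bellman errors of $f^*$ vanish outside $B^*$, so $R^t(f^*)\subseteq B^*$.

Suppose that $B^*$ violates the packing rule. Then there are failed iterations $i_0<\dots<i_d$ with a common step $h$ whose exempt sets are close to $B^*$. Put $D_j=B^{i_j}\setminus B^*$, so that $|D_j|<\Delta$.

A goal $g\notin B^*\cup D_j$ lies outside $B^{i_j}$, and hence outside $R^{i_j}(f^{i_j})$. On $\Omega$, this gives $|\mathcal E(f^{i_j},\pi^{i_l},h,g)|\le2\zeta$ for all $l<j$. Therefore
$$\sum_{l<j}\ \max_{g\notin B^*\cup D_j}\mathcal E(f^{i_j},\pi^{i_l},h,g)^2\le4d\zeta^2=\kappa^2.$$
Since iteration $i_j$ failed, we also have $\mathcal E(f^{i_j},\pi^{i_j},h,g^*)>\kappa$. So $\pi^{i_0},\dots,\pi^{i_d}$ are independent with margin $\Delta$, which contradicts $\dim_\Delta(\kappa)\le d$. □

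*Proof of Theorem 5.3(i).* On $\Omega$, the two lemmas show that the algorithm returns some $\pi^t$ in Step 5. Since $(f^*,B^*)$ is admissible, $\max_af_1^t(s_1,a,g^*)\ge\max_\pi J(\pi)$. By (1) and the stopping condition,
$$\max_\pi J(\pi)-J(\pi^t)\le H(\kappa+2\zeta)\le\epsilon.\qquad\square\tag{6}$$

### C.2. Lower Bound

We give the construction for a general measure $\rho$, since Appendix D also uses it. Take *labels* $B_1,\dots,B_K\subseteq\mathcal G_0$, with repetitions allowed, such that
$$\rho(B_a\setminus B_{a'})\ge\Delta\quad\text{whenever }B_a\ne B_{a'}.\tag{7}$$

**States and rewards.** There is an initial state $o$, and an absorbing state for each subset $C\subseteq\mathcal G$. The only rewards are $r_H(C,a,g)=\mathbb 1\{g\in C\}$.

**Actions.** The actions are $0,1,\dots,K$. In state $o$ at step $h<H$, action $0$ waits in $o$, and action $a\ge1$ pulls the arm $(h,a)$. The set of arms is $U=[H-1]\times[K]$. For $u=(h,a)$ we write $B_u=B_a$.

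**Transitions.** Each $u\in U$ defines two MDPs. In both, a pull of arm $v$ succeeds with probability $\theta+\gamma\mathbb 1\{v=u\}$.

- In $M_u$, the next state is $B_u\cup\{g^*\}$ after a success and $B_u$ otherwise.
- In $\widetilde M_u$, the next state is $\{g^*\}$ after a success and $\emptyset$ otherwise.

Let $Q^u$ be the optimal action-value function of $M_u$, and let $\mathcal F_h=\{Q_h^u:u\in U\}$.

**Lemma C.3.** In $\widetilde M_{u^*}$, Assumption 2.2 holds with $f^*=Q^{u^*}$ and $B^*=B_{u^*}$. At every scale,
$$\dim_\Delta\le2+|\{a\in[K]:B_a=B^*\}|.$$

*Proof.* For each $g\notin B_{u^*}$, every arm achieves $g$ with the same probability in $M_{u^*}$ and $\widetilde M_{u^*}$. This proves the first claim.

Consider an independent sequence at step $h$. All errors vanish at step $H$ and at absorbing states. So $h<H$, and each policy in the sequence is still in $o$ at step $h$. Two policies that take the same action there have identical errors. Since $g^*$ is never ignored, (2) forbids them from both appearing. The sequence therefore consists of at most one waiting policy and of policies that pull distinct arms of step $h$.

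If $f_h=Q_h^u$, the errors of $f$ at arm $v$ do not depend on $f_{h+1}$. They are
$$\gamma\big(\mathbb 1\{v=u\}-\mathbb 1\{v=u^*\}\big)\ \text{ for }g^*,\qquad\mathbb 1\{g\in B_u\}\ \text{ for }g\in\mathcal G_0.\tag{8}$$
In particular, $\kappa'<1$ if the sequence contains an arm.

Let $v$ be an arm of the sequence other than its first arm, and let its witness have $f_h=Q_h^u$. At the first arm, this witness has error one on all of $B_u$. Its ignored set must contain $B_u\setminus B^*$, so (7) forces $B_u=B^*$. Its target error at $v$ is nonzero, so $v\in\{u,u^*\}$. In either case $B_v=B^*$, which proves the bound. □

*Proof of Theorem 5.3(ii).* Take $L$ pairwise far $k$-sets and use each as a label $d-2$ times. By Lemma C.3, every $\widetilde M_u$ satisfies the assumptions of the theorem. These MDPs form a $(\theta,\gamma)$-bandit with $N=(d-2)(H-1)L$ arms, and $|\mathcal F|\le N^H$. The two bounds follow from Lemma A.1. □

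**Remark C.4.** Take $(\theta,\gamma)=(0,1)$ and two far $k$-sets $B,B'$. Let $B_1=B$, $B_2=\dots=B_K=B'$ and $u^*=(1,1)$. The dimension is at most three for every $K$. Each $Q^u$ predicts value one, and only the goals in $B_u$ refute it until $u$ or $u^*$ is pulled. Without a rule on exempt sets, unfavorable tie-breaking therefore makes the algorithm try every arm.

## D. Proof of Theorem 5.4

### D.1. Upper Bound

Let $\eta=(\tau-\alpha)/4$, and set
$$m=\Big\lceil\eta^{-3}\log\frac{3H|\mathcal F|^{d+1}}\delta\Big\rceil,\quad k=\lceil(\alpha+\eta)m\rceil,\quad s=m-k,\quad\bar\Delta=\lceil(\tau-\eta)s\rceil.$$
Since $\eta m\ge1$ and $1-\alpha\ge4\eta$, we have $k\le(\alpha+2\eta)m$ and $s\ge2\eta m$.

Draw $m$ goals independently from $\rho$, and treat the draws as distinct auxiliary goals. Run `ALIBI` on them with the counting rule and margin $\bar\Delta$. In this subsection, closeness refers to $\bar\Delta$.

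**Number of iterations.** Suppose that $T$ pairs are selected. Summing the counting rule over $t\le T$ and applying (5) gives $\bar\Delta(T-1-2dH)\le Tks/m$. We have $\bar\Delta/s\le1$ and $\bar\Delta/s-k/m\ge\eta$. Hence
$$T\le(2dH+1)/\eta.$$
Choose $n$ by (4), with this bound for $T$ and with $\delta/3$ in place of $\delta$. Then $\Omega$ holds for the target and the sampled goals with probability at least $1-\delta/3$. The product $Tn$ is of the stated order.

**Two events for the sample.** Extend the draws to an infinite independent sequence, and let $S$ index its first $s$ realizable draws. These draws are independent with law $\rho(\cdot\mid\mathcal G_0\setminus B^*)$.

The first event is $S\subseteq[m]$. It fails only if more than $k$ of the first $m$ draws are misspecified, which has probability at most $e^{-2\eta^2m}\le\delta/3$.

For $f\in\mathcal F$, $h\in[H]$ and a nonempty set $P\subseteq\Pi$ with $|P|\le d$, define
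$$E(f,h,P)=\Big\{g\in\mathcal G_0\setminus B^*:\max_{\pi\in P}|\mathcal E(f,\pi,h,g)|>2\zeta\Big\}.$$
There are at most $H|\mathcal F|^{d+1}$ such sets, and they do not depend on the sample. The second event is that each of them with measure at least $\Delta=\tau(1-\rho(B^*))$ contains at least $\bar\Delta$ of the draws indexed by $S$. By Hoeffding's inequality, it fails with probability at most $H|\mathcal F|^{d+1}e^{-2\eta^2s}\le\delta/3$.

**Admissibility.** Assume both events and $\Omega$. The $k$-set $\bar B=[m]\setminus S$ contains every misspecified draw, so $R^t(f^*)\subseteq\bar B$.

Suppose that failed iterations $i_0<\dots<i_d$ share a step $h$ and have exempt sets close to $\bar B$. Let $D_0=\emptyset$, and for $j\ge1$ let
$$D_j=E\big(f^{i_j},h,\{\pi^{i_l}:l<j\}\big).$$
On $\Omega$, every draw in $S$ that lies in $D_j$ has refuted $f^{i_j}$, so it belongs to $B^{i_j}\setminus\bar B$. There are fewer than $\bar\Delta$ such draws. By the second event, $\rho(D_j)<\Delta$.

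Outside $B^*\cup D_j$, the errors of $f^{i_j}$ at step $h$ under $\pi^{i_0},\dots,\pi^{i_{j-1}}$ have magnitude at most $2\zeta$. This holds for auxiliary goals by the definition of $D_j$, and for $g^*$ because it is never exempt. As in Lemma C.2, we obtain $d+1$ independent policies, a contradiction.

Thus at most $dH$ recorded exempt sets are close to $\bar B$. Each of the others contributes at least $\bar\Delta$ to the counting rule. So $(f^*,\bar B)$ is always admissible, and (6) completes the proof. □

### D.2. Lower Bound

The moments $\mathbb E g_a$ and $\mathbb E g_ag_{a'}$, for $a<a'$, of the product Bernoulli$(\alpha)$ law on $\{0,1\}^K$ form a vector with $K(K+1)/2$ coordinates. By Carathéodory's theorem, some distribution $\rho$ with the same moments is supported on at most $K(K+1)/2+1\le K^2$ points.

Let $\mathcal G_0$ be its support, and let $B_a=\{g\in\mathcal G_0:g_a=1\}$. Then $\rho(B_a)=\alpha$, and for $a\ne a'$,
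$$\rho(B_a\setminus B_{a'})=\alpha(1-\alpha)\ge\tau(1-\alpha)=\Delta.$$
These labels are distinct and satisfy (7). Apply the construction of §C.2 with $H=2$ and $(\theta,\gamma)=(0,1)$. Lemma C.3 bounds the dimension by three, and Lemma A.1(a) gives the result. □

## E. Proof of Theorem 5.6

### E.1. Upper Bound

We need an ordered variant of Theorem 1.4 of Fox & He (2021). We prove it by the vertex-exposure method used there and in Conlon et al. (2010).

**Lemma E.1.** Color each triple $i<j<l$ of an ordered set red or blue. Suppose that no element $i$ has $L+1$ later elements all of whose pairs form red triples with $i$. If the set has at least $(4q)^{Lq}$ elements, then it has $q$ elements all of whose triples are blue.

*Proof.* Start with $X=\emptyset$, and let $W$ be the whole set. While $|X|<q$, remove the least element $j$ from $W$ and do one of the following.

- If some $i\in X$ makes $(i,j,l)$ red for at least a $1/(2q)$ fraction of the remaining $l\in W$, keep only these $l$ and *charge* $j$ to $i$.
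- Otherwise, keep only the $l$ for which $(i,j,l)$ is blue for all $i\in X$, and add $j$ to $X$. This keeps at least half of the remaining elements.

All triples in $X$ are blue. When $|W|\ge2$, a step shrinks $W$ by a factor of at most $4q$.

Suppose that $|X|<q$ after $Lq$ steps. Then $W$ is still nonempty. No $i$ has been charged $L$ times, since the charged elements and one element of $W$ would contradict the hypothesis. The number of steps is therefore at most $L|X|<Lq$, a contradiction. □

We modify Algorithm 1 as follows. A candidate in iteration $t$ consists of $f$ and one $k$-set $B_i$ for each $i<t$, where
$$\{g\in\mathcal G:|\widehat{\mathcal E}_i(f,h^i,g)|>\zeta\}\subseteq B_i.$$
Write $B_i^t$ for the sets selected in iteration $t$. The candidate is admissible unless there are iterations $i_0<\dots<i_d<t$ with a common recorded step such that $B^{i_j}_{i_l}$ is close to $B_{i_l}$ for all $l<j$.

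Fix $h$. Color a triple $i<j<l$ of failed iterations with recorded step $h$ blue if $B_i^j$ and $B_i^l$ are close, and red otherwise. The hypothesis of Lemma E.1 holds by the definition of $L$.

If $d+2$ of these iterations had only blue triples, the candidate selected in the last one would have been inadmissible. So fewer than $(4d+8)^{L(d+2)}$ iterations fail at step $h$. When $L=1$, every triple is blue, and at most $d+1$ iterations fail at step $h$. In both cases the run has at most $T$ iterations, and $\mathbb P(\Omega)\ge1-\delta$ as before.

On $\Omega$, the candidate $f^*$ with $B_i=B^*(\pi^i,h^i)$ is always admissible. Otherwise, the proof of Lemma C.2 with ignored sets $D_{j,l}=B^{i_j}_{i_l}\setminus B^*(\pi^{i_l},h)$ would show that the drifting dimension exceeds $d$. Inequality (6) completes the proof. □

### E.2. Lower Bound

Let $\mathcal C$ consist of $L$ pairwise far $k$-sets, and let $N=\lfloor L^{(d-1)/2}\rfloor$. We first find a map $c:[N]^2\to\mathcal C$ for which no distinct $u_1,\dots,u_{d+1},u^*\in[N]$ satisfy
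$$c(u_i,u_t)=c(u_i,u^*)\quad\text{for all }1\le i<t\le d+1.\tag{9}$$
Choose the values of $c$ independently and uniformly. A fixed tuple satisfies (9) with probability $L^{-d(d+1)/2}$. The expected number of such tuples is at most $N^{d+2}L^{-d(d+1)/2}\le1/L<1$, so a suitable map exists.

Use the states and rewards of §C.2, with $N$ arms, one of which must be pulled at step one. A pull of $v$ succeeds in $M_u$ and $\widetilde M_u$ exactly when $v=u$. It also achieves the auxiliary goals $c(v,u)$ in $M_u$, and no auxiliary goal in $\widetilde M_u$. All states are absorbing from step two on. Define $\mathcal F$ from the MDPs $M_u$ as before, so that $|\mathcal F|=N$.

In $\widetilde M_{u^*}$, errors occur only at step one. They are given by (8), with $\gamma=1$ and with $c(v,u)$ in place of $B_u$. Thus Assumption 5.5 holds with $B^*(\pi,h)=c(v,u^*)$, where $v$ is the arm that $\pi$ pulls.

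Suppose that arms $v_1,\dots,v_{d+1}$ are independent, with witnesses $Q^{u_1},\dots,Q^{u_{d+1}}$. Then $\kappa'<1$, so every error in the sums of (2) is zero. The conditions on the target goal give
$$u_t\ne u^*,\qquad v_t\in\{u_t,u^*\},\qquad v_i\notin\{u_t,u^*\}\ \text{ for }i<t.$$
It follows that $v_i=u_i$ for $i\le d$, and that $u_1,\dots,u_{d+1},u^*$ are distinct.

The conditions on the auxiliary goals give $|c(u_i,u_t)\setminus c(u_i,u^*)|<\Delta$ for $i<t$. Close members of $\mathcal C$ are equal, so (9) holds, a contradiction.

The drifting dimension is therefore at most $d$. The MDPs $\{\widetilde M_u\}$ form a $(0,1)$-bandit with $N$ arms, and Lemma A.1(a) completes the proof. □
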